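# Loyalty and the value of marriage when searchers look ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a steady-state, continuum version of Costa's model of mate search, with agents who anticipate being left. Partners observe each other's affinities, make no transfers, and coordinate on the most loyal stationary behavior that is self-enforcing. Let $r\to0$ be the ratio of the exit rate to the meeting rate. For independent uniform affinities, the welfare loss in every such equilibrium has order $r^{1/3}$ without marriage and $r^{3/7}$ with marriage by mutual consent. Myopic agents lose a constant without marriage, and order $r^{1/3}$ with the best marriage threshold. A planner loses $r^{1/2+o(1)}$. Without marriage, the fear of being left also makes selfish agents rank typical couples by the *sum* of the two affinities, and we find the limiting distribution of couples in closed form. For Gaussian affinities, equilibrium welfare is within $o(1)$ of the planner's, with or without marriage.

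## 1 Introduction

Suppose you meet someone whom you like a little less than your partner, but who likes you much more than your partner does. Should you switch? The new relationship would be less pleasant, and it would last longer. If everybody reasons in this way, loyalty is rewarded even when nobody can promise it. Is there then anything left for marriage to do?

Costa [1] asked whether marriage is beneficial as a search strategy. His agents meet at random, have independent affinities for one another, and switch whenever two of them like each other more than their current partners. A couple marries, and stops searching, when both affinities exceed a given threshold. His simulations show that a suitable threshold raises average utility. These agents ignore the risk of being left, so the simulations cannot tell whether marriage has a value of its own or only corrects their myopia.

We separate the two effects by letting agents choose whom to date and whether to marry. Suppose that a lifetime allows for about $1/r$ meetings and that affinities are uniform on $(0,1)$. In the steady states defined in Section 2, the gap between average utility and its ideal value $1$ has the following order as $r\to0$.

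| | without marriage | with marriage |
|---|---|---|
| myopic agents | $1$ | $r^{1/3}$ (best threshold) |
| forward-looking agents | $r^{1/3}$ | $r^{3/7}$ |

Foresight alone therefore does as well, in order of magnitude, as the best threshold rule, and marriage then improves the exponent again. The second row assumes that each couple coordinates on its most loyal self-enforcing behavior. Up to a logarithm, the lower bound without marriage does not need this assumption.

In the same setting we answer the opening question. Without marriage, and among couples of typical quality, you should asymptotically switch when the sum of the two affinities increases. Agents act as if utility were transferable, although it is not.

The myopic rule is a version of the random path to a stable matching [2, 3], which can be very slow [4, 5]. Adachi [6] and Lauermann and Nöldeke [7] study vanishing frictions without transfers when matched agents stop searching. The cost that search imposes on an abandoned partner goes back to Diamond and Maskin [8] and Mortensen [9].

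The closest work is that of Burdett, Imai and Wright [10]. They show that one partner's search encourages the other's, which can produce multiple equilibria and excessive turnover. The complementarity in our equation (1) is their idea. Kiyotaki and Lagos [11] and Bartolucci and Monzón [12] study search by both partners with bargaining, and in [12] frictions create an endogenous ranking of partners. To our knowledge, the rates above and the ranking by the sum have not been obtained before.

Section 2 presents the model and the results, Section 3 contains the proofs, and Section 4 lists open directions.

## 2 Model and results

### 2.1 Searching while in a couple

Time is continuous and society is a continuum of mass one. Each agent exits at rate $r\in(0,1)$ and is replaced by a single. Each unmarried agent meets, at rate $1$, a uniformly chosen unmarried agent.

At a meeting, independent affinities $a$ and $b$ are drawn and observed by both agents. They are the utilities per unit time that the two would get as a couple. Their common law has a bounded density $\varphi$, a finite mean, and positive mass on $(0,\infty)$. Singles get $0$. If both agents agree, they form a couple and their former partners become single. There are no transfers, counteroffers or recall. Agents maximize expected total utility until exit.

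The *surplus* of a position is its value minus the value of being single. We consider steady states in which the surplus of a couple depends only on its affinities and on whether it is married. An agent accepts an offer exactly when it strictly increases the surplus.

Let $\lambda(s)$ be the rate at which an unmarried agent finds a willing partner who offers a surplus above $s$. This is also the rate at which an agent with surplus $s$ leaves. Put
$$\ell(s)=r+\lambda(s),\qquad I(s)=\int_0^s\lambda,\qquad J(s)=\int_s^\infty\lambda,\qquad W=J(0).$$
A single has value $W/r$. Since singles are born at rate $r$, the number $W$ is also the average utility in society.

If a dating couple has surpluses $s,s'$, the first partner's Bellman equation is $W+rs=a+J(s)-\ell(s')s$. The equations of the two partners are therefore
$$(2r+\lambda(s'))s+I(s)=a,\qquad (2r+\lambda(s))s'+I(s')=b. \tag{1}$$
There may be several solutions, because a loyal partner is more worth staying with. For $a,b>0$ one solution is largest in both coordinates (Lemma 1). We denote it by $(S,S')$. **Except in Theorem 2(c), couples coordinate on this solution**, which both partners prefer.

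### 2.2 Marriage by mutual consent

A newly formed couple may marry. As in [1], it then leaves the pool of searchers, here until one spouse exits. The surpluses from marriage are
$$M=\frac{a-W}{2r},\qquad M'=\frac{b-W}{2r}.$$
The couple marries if $M>S$ and $M'>S'$, and dates if $M<S$ or $M'<S'$. The remaining ties may be settled by a coin whose bias is symmetric in $(a,b)$.

This splits the event $\{a,b>0\}$ into the event $\mathcal M$ that the pair would marry and the event $\mathcal D$ that it would date. In a society without marriage, $\mathcal M=\emptyset$. The surpluses on offer, $(T,T')$, are $(M,M')$ on $\mathcal M$, $(S,S')$ on $\mathcal D$, and $(0,0)$ otherwise.

Let $G(s)$ be the fraction of unmarried agents with surplus at most $s$, so that $G(0)$ is the fraction who are single. An **equilibrium** is a pair of continuous functions $\lambda,G:[0,\infty)\to[0,1]$ such that
$$\lambda(s)=\mathbb E\big[G(T');\,T>s\big], \tag{2}$$
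$$1-G(s)=\mathbb E\Big[\frac{G(S)G(S')}{\ell(S)+\ell(S')};\ \mathcal D,\ S>s\Big]. \tag{3}$$
Expectations are over one random meeting. In (3), the numerator is the probability that both agents accept and the denominator is the rate at which their couple ends. Equivalently,
$$G(s)=\exp\Big(-\mathbb E\Big[\frac{G(S')}{\ell(S)+\ell(S')};\ \mathcal D,\ S>s\Big]\Big), \tag{4}$$
so $G>0$. Balancing the flows into and out of marriage, the mass of unmarried agents is
$$u=\frac{2r}{2r+\nu(0)},\qquad\text{where }\ \nu(s)=\mathbb E\big[G(T)G(T');\,\mathcal M,\,T>s\big]. \tag{5}$$

**Theorem 1.** *Equilibria exist both with and without marriage. Each of them satisfies*
$$W\ge\int_0^\infty\Big(1-\big(r/q(v)\big)^{1/3}\Big)_+dv,\qquad q(v)=\Pr(a>v)^2.$$

In the *Uniform model*, affinities are uniform on $(0,1)$. We call $x=1-a$ and $y=1-b$ the *shortfalls* of the partners. A single has shortfall $1$, and the *loss* $L=1-W$ is the average shortfall in society.

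**Theorem 2 (the value of marriage).** *In the Uniform model, the following hold for all sufficiently small $r$.*

*(a) Every equilibrium without marriage has $\frac23r^{1/3}\le L\le3r^{1/3}$.*

*(b) Every equilibrium with marriage has $\frac14r^{3/7}\le L\le5r^{3/7}$ and $u\asymp r^{1/7}$. A couple marries whenever $\max(x,y)\le L/3$, and only if $\max(x,y)<L$.*

*(c) Without marriage, $L^3\ge r/(4\log(e/r))$ even if couples use an arbitrary measurable selection of solutions of (1) that treats the partners symmetrically.*

**Theorem 3 (agents maximize the sum).** *Take any equilibria of the Uniform model without marriage, with $r\to0$. For fixed $\xi,\eta>0$, the couple with shortfalls $(\xi\sqrt r,\eta\sqrt r)$ satisfies*
$$\frac{2r}{L}\,S\longrightarrow\Big(1+\tfrac34(\xi+\eta)^2\Big)^{-1/3}.$$
*A random agent is in a couple with probability tending to one. The law of that couple's $(x,y)/\sqrt r$ converges in total variation to the law on $(0,\infty)^2$ with density*
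$$\tfrac12\Big(1+\tfrac34(\xi+\eta)^2\Big)^{-4/3}.$$

We compare these equilibria with two benchmarks. *Myopic* agents follow the rule of [1]. Their steady states are given by (2) and (3) with $S=T=a$ and $S'=T'=b$ on $\{a,b>0\}$, and with $\mathcal M=\{a,b>\Lambda\}$ for a threshold $\Lambda\in[0,\infty]$. A *planner* faces the same random meetings, but may impose any stationary rule for forming couples and marrying.

**Theorem 4 (benchmarks).**

*(a) Myopic steady states exist, and in each of them at least $1/50$ of the unmarried agents are single. In the Uniform model with $\Lambda=1-\varepsilon\in[0,1]$, their loss is of order $\varepsilon+r/(r+\varepsilon^2)$. The minimum over $\varepsilon$ has order $r^{1/3}$.*

*(b) In the Uniform model, the planner's optimal loss lies between $\frac23\sqrt r$ and $\sqrt r\,e^{O(\sqrt{\log(1/r)})}$ as $r\to0$.*

*(c) For affinities with law $\mathcal N(\mu,1)$, the optimal planner and every equilibrium, with or without marriage, have $W=\mu+\sqrt{\log(1/r)}+o(1)$. For myopic agents with any fixed threshold, $W$ stays bounded.*

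### 2.3 Discussion and comments

Theorem 2(b) is the equilibrium counterpart of Costa's advice to marry at one standard deviation above the mean. The relevant reference point is the average utility $W$ that society attains. Marriage requires both affinities to exceed $W$. It is certain once both are two thirds of the way from $W$ to the ideal.

Without marriage, the typical shortfall has order $\sqrt r$ while the average has order $r^{1/3}$. These facts are compatible because the limit law in Theorem 3 has infinite mean. Most of the loss falls on a small minority.

One might suspect that marriage helps only by clearing unavailable people out of the pool. Suppose instead that meetings with married agents occur and are wasted, so that the unmarried meet one another at rate $u$. After a change of time unit, an equilibrium of this variant is an equilibrium of our model with $r'=r/u$. By (5), $u\ge 2r'/(2r'+1)$, so $r'\to0$ as $r\to0$. Theorem 2(b) then gives $r\asymp(r')^{8/7}$ and $L\asymp r^{3/8}$, which is still much smaller than $r^{1/3}$.

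Our setting differs from [1] in using continuous time, entry and exit, a common utility for singles, and mutually observed affinities. We take the continuum equations as the model and do not derive them from a finite population. The comparisons are asymptotic, and they do not cover history-dependent strategies.

## 3 Analysis of the steady states

We will use the functions
$$V(s)=I(s)-s\lambda(s),\qquad F(s)=V(s)+2s\ell(s),\qquad p(s)=\ell(s)^{-1/2}.$$
Here $F(s)$ is the left side of (1) when $s'=s$. Also $dV=-s\,d\lambda$, so $V$ increases from $0$ to $W$. Differentials are Stieltjes differentials of continuous functions.

### 3.1 Warm-up: one couple, and existence

Call $(s,s')\in[0,\infty)^2$ a *subsolution* if it satisfies (1) with $\le$ in both places.

**Lemma 1.** *Let $\lambda:[0,\infty)\to[0,1]$ be continuous and nonincreasing, and let $a,b>0$. Then (1) has a solution $(S,S')$ that dominates every subsolution. Moreover:*

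*(i) $0<S\le a/(2r)$, the function $S(a,b)$ is nondecreasing in both arguments, and $S(a+h,b)\ge S(a,b)+h/4$ for $h>0$.*

*(ii) If $a\ge b$, every solution has $s\ge s'$.*

*(iii) If $a,b>F(s)$, then $S,S'>s$.*

*(iv) If $\lambda_n\to\lambda$ uniformly, then $S_n\to S$ for almost every $(a,b)$.*

*Proof.* For given $s'$, the first equation has a unique root $s\in(0,a/(2r)]$, which is nondecreasing in $s'$. Together with the second equation, this defines an order-preserving map of a rectangle into itself. By Tarski's theorem [13], the map has a fixed point that dominates every point lying below its own image. These points are the subsolutions.

For (i), a subsolution remains one when $a$ or $b$ increases, and $(S+h/4,S')$ is a subsolution for $(a+h,b)$. For (ii), $s<s'$ would make the first left side in (1) strictly smaller than the second. For (iii), $(s+h,s+h)$ is a subsolution for small $h>0$.

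For (iv), let $\theta=1+\|\lambda_n-\lambda\|_\infty/r$. A solution for $(a,b)$ under one of the two rates is a subsolution for $(\theta a,\theta b)$ under the other. Hence
$$S(a/\theta,b/\theta)\le S_n(a,b)\le S(\theta a,\theta b).$$
On each ray from the origin, $S$ is monotone and has at most countably many discontinuities. ∎

*Proof of existence.* Let $\mathcal C$ be the set of nonincreasing, $6\|\varphi\|_\infty$-Lipschitz functions $f$ on $[0,\infty)$ with $0\le f(s)\le\Pr(a>2rs)$. It is convex, and compact in the uniform norm. Given $(\lambda,k)\in\mathcal C^2$, put $G=e^{-k/(2r)}$ and form the functions
$$\mathbb E[G(T');T>s],\qquad \mathbb E\Big[\frac{2rG(S')}{\ell(S)+\ell(S')};\mathcal D,S>s\Big]$$
for every admissible marriage probability $\pi(a,b)$.

By Lemma 1(i), $S$ has density at most $4\|\varphi\|_\infty$, and $M$ has density at most $2\|\varphi\|_\infty$. So both functions belong to $\mathcal C$. They are affine in $\pi$, and thus define a correspondence on $\mathcal C^2$ with nonempty convex values.

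Its graph is closed. Indeed, along a convergent sequence, $W_n\to W$ by dominated convergence and $S_n\to S$ almost everywhere. A subsequence of the $\pi_n$ converges weak-*, and the limit is admissible because strict preferences at the limit hold for all large $n$. The expectations converge because the level sets of $S$ and $M$ are null.

A correspondence with these properties on a compact convex set has a fixed point [14]. By (4), the fixed point is an equilibrium. The same argument, with $S=T=a$ and the bound $\Pr(a>s)$, gives myopic steady states. ∎

### 3.2 Two inequalities

The first inequality says that breakups keep a definite share of agents below any given surplus. It uses only (2), (3) and symmetry between partners, so it also holds for myopic agents and for other selections in (1). Define
$$N(s)=\int_s^\infty\ell\,dG,\qquad Q=r+N+\nu,\qquad \delta(s)=r+\mathbb E\big[G(T)^2G(T');\mathcal M,T>s\big].$$

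**Lemma 2.** *The function $QG$ is nonincreasing, and*
$$\ell G^2\ge QG\ge\delta\ge r. \tag{6}$$
*Moreover, $2\ell(0)G(0)\ge2r+\mathbb E[G(T)G(T');T>0]$.*

*Proof.* Since $\ell$ is nonincreasing,
$$\frac{\ell(S)1_{S>s}+\ell(S')1_{S'>s}}{\ell(S)+\ell(S')}\le\frac{1_{S>s}+1_{S'>s}}2.$$
Multiply by $G(S)G(S')$ and integrate over $\mathcal D$. By (3) and symmetry, $2N(s)\le\Phi(s)-\nu(s)$, where $\Phi(s)=\mathbb E[G(T)G(T');T>s]$. By (2) and integration by parts,
$$\Phi(s)=-\int_s^\infty G\,d\ell=\ell(s)G(s)-r+N(s).$$
Eliminating $N$ gives the last assertion of the lemma. Eliminating $\Phi$ gives $\ell G\ge Q$. Therefore
$$d(QG)=(Q-\ell G)\,dG+G\,d\nu\le G\,d\nu=d\delta\le0.$$
Both $QG$ and $\delta$ tend to $r$ at infinity, which proves (6). ∎

The agents below a given surplus are available to others. The second inequality turns this into a welfare guarantee.

**Lemma 3.** *In any equilibrium, for every $s\ge0$,*
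$$V(s)\ge\int_0^\infty\Big(1-\ell(s)^{1/2}\delta(s)^{-1/6}q(v)^{-1/3}\Big)_+dv.$$

*Proof.* From $dV=-s\,d\ell$ and $-p\,d\ell=2\ell\,dp$ we get the identity
$$d(Vp)=F\,dp. \tag{7}$$
Since $T\ge S$ and $T'\ge S'$, Lemma 1(iii) and (2) give $\ell(t)\ge G(t)q(F(t))$. Combined with (6), this yields
$$q(F(t))\le p(t)^{-3}\delta(t)^{-1/2}. \tag{8}$$
Fix $v\ge0$ and put $p_v=\delta(s)^{-1/6}q(v)^{-1/3}$. The function $\delta$ is nonincreasing. So (8) shows that $F(t)>v$ whenever $t\le s$ and $p(t)>p_v$. In particular $p(0)\le p_v$, because $F(0)=0$. Hence
$$V(s)p(s)=\int_0^\infty\!\!\int_0^s1_{F>v}\,dp\,dv\ge\int_0^\infty(p(s)-p_v)_+\,dv.\qquad∎$$

Letting $s\to\infty$ completes the proof of Theorem 1. In the Uniform model $q(v)=(1-v)^2$ on $[0,1]$, and Lemma 3 gives
$$1-V(s)\le3\,\ell(s)^{1/2}\delta(s)^{-1/6}. \tag{9}$$

We also record a bound valid for any rule. Agents meet at rate at most $1$, and couples end at rate at least $2r$. So the mass of agents in couples with $a+b>2v$ is at most $\Pr(a+b>2v)/(2r)$, and
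$$W\le\int_0^\infty\min\Big(1,\frac{\Pr(a+b>2v)}{2r}\Big)dv. \tag{10}$$
In the Uniform model this gives $L\ge\int_0^1(1-t^2/r)_+dt=\frac23\sqrt r$. In particular $L\ge r$ for small $r$.

### 3.3 The loss without marriage

Sections 3.3–3.5 concern the Uniform model. We start with two facts that hold with or without marriage.

First, put $D=L/(2r)$ and $w(s)=L-2rs$. Then $x=w(M)$, and (1) reads
$$x=w(S)+J(S)-S\lambda(S'). \tag{11}$$
The first zero $D'$ of $\lambda$ is the essential supremum of $T$. If $D'>D$, the offers near $D'$ are dating offers, and (11) gives $0\le w(D')<0$ in the limit. Thus $\lambda(D)=0$. Since $x>0$, equation (11) now gives $S<D$ for every pair.

Second, let $L_u$ be the average shortfall among the unmarried, so that $G(0)\le L_u$. By (2) and symmetry, $\lambda(0)=\mathbb E[G(T)]$ is the probability that a random unmarried agent wants a random offer. By Lemma 1(i), a dating agent at $(x,y)$ wants a dating offer only if it lowers $x$ or $y$, which has probability at most $x+y$. Averaging gives $\lambda(0)\le2L_u+\Pr(\mathcal M)$. By (6),
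$$\delta(0)\le L_u^2\big(r+2L_u+\Pr(\mathcal M)\big). \tag{12}$$

*Proof of Theorem 2(a).* Here $L_u=L\ge r$, so (12) gives $r\le3L^3$. The upper bound is (9) at $s=D$. ∎

Put $z=1-F$. Without marriage, and for any selection in (1),
$$z\ge0\ \text{ on }[0,D],\qquad (1-V(s))\,p(s)=\frac L{\sqrt r}-\int_s^Dz\,dp. \tag{13}$$
The identity follows from (7). For the inequality, note that if $S\ge S'$, then $F(S)$ and $F(S')$ are both at most $a$. So $z\ge0$ at every attained surplus, and also $z(D)=0$. On an interval containing no attained surplus, $\lambda$ is constant and $z$ is decreasing. Continuity gives the claim.

*Proof of Theorem 2(c).* We may assume $L\le1/2$. We first show that
$$\ell(s)G(s)^2\le4\ell(0)G(0)^2\quad\text{for all } s.$$
This is clear if $G(0)\ge G(s)/2$. Otherwise choose $t<s$ with $G(t)=G(s)/2$. Then Lemma 2 gives $\ell(0)G(0)^2\ge N(t)G(t)\ge\ell(s)G(s)^2/4$.

By (1), $x\le1-V(S)$, so (13) gives $p(S)\le L/(x\sqrt r)$. Since $G(0)\le L$, we obtain
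$$G(S)\le\beta/x,\qquad\text{where }\beta=2L^2\sqrt{\ell(0)/r}.$$
By (6), $\ell(0)\ge r/L^2$. Hence $\beta\ge2L\ge r$ and $\lambda(0)\ge\ell(0)/2$. Therefore
$$\tfrac12\ell(0)\le\mathbb E[G(S)]\le\int_0^1\min(1,\beta/x)\,dx\le\beta\log(e/r).$$
This gives $r/L\le\sqrt{r\ell(0)}\le4L^2\log(e/r)$. ∎

### 3.4 The loss with marriage

We prove Theorem 2(b) in three steps.

*Step 1: the lower bound.* Marriage requires $M,M'>0$, that is, $x,y<L$. Hence $\nu(0)\le\Pr(\mathcal M)\le L^2$ and $uL_u\le L\le L_u$. By symmetry, the inequality of means, and Hölder's inequality,
$$\delta(0)-r\ge\mathbb E\big[(G(T)G(T'))^{3/2};\mathcal M\big]\ge\nu(0)^{3/2}/L.$$
So (12) gives $4L_u^3\ge r+\nu(0)^{3/2}/L$.

If $\nu(0)\le2r$, then $u\ge\frac12$ and $L\ge\frac12(r/4)^{1/3}$. Otherwise $u\ge r/\nu(0)$, and
$$L\ge r\,\nu(0)^{-1/2}(4L)^{-1/3}\ge4^{-1/3}\,r\,L^{-4/3}.$$
In both cases $L\ge\frac14r^{3/7}$. In particular, $L>24\sqrt r$ for small $r$.

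*Step 2: the best couples marry.* Order the partners so that $x\le y$, and hence $S\ge S'$. By (11),
$$2r(M-S)=S\lambda(S')-J(S)\ge S'\lambda(S)-J(S')=2r(M'-S').$$
So the pair marries if $M'>S'$. Whether it marries or not,
$$\min(T,T')\ge M'=\frac{L-\max(x,y)}{2r}. \tag{14}$$

Put $s_1=2D/3$, and call a dating pair *high* if $S\ge s_1$. We show that there are no high pairs.

For $s\le D$ we have $J(s)\le\lambda(s)w(s)/(2r)$. So (11) gives
$$S\lambda(S')\le w(S)\Big(1+\frac{\lambda(S')}{2r}\Big).$$
A high pair has $w(S)\le rS$, so $\lambda(S')\le r+\lambda(S')/2$. It follows that
$$\lambda(S')\le2r,\qquad S\lambda(S)\le2w(S),\qquad y\le2w(S'), \tag{15}$$
where the last inequality uses (11) for the second partner.

Let $s_2$ be the first point at which $\lambda\le2r$. By (6), $G(s_2)\ge1/\sqrt3>1/2$. By (15), no dating agent has surplus in $[s_1,s_2)$, so $G(s_1)\ge1/2$. Now (2) and (14) give $\lambda(s)\ge w(s)^2/2$ on $[s_1,D]$.

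A dating pair with $y\le L/3$ has $S'\ge s_1$ by (14). It is therefore high, and (15) gives $w(S')^2\le4r$ and $y\le4\sqrt r<L/6$. Thus every pair whose larger shortfall lies in $[L/6,L/3]$ marries. Counting the offers in which one's own shortfall is below $w(s)$ and the partner's lies in $[L/6,L/3]$, we obtain
$$\lambda(s)\ge w(s)L/12\quad\text{on }[s_1,D].$$
For a high pair, (15) then gives $s_1w(S)L/12\le2w(S)$. As $w(S)>0$, this means $L^2\le72r$, contradicting Step 1.

So there are no high pairs. Hence $G(s_1)=1$, and by (14) every pair with $\max(x,y)\le L/3$ marries.

*Step 3: the upper bound.* By Step 2, each of $\ell(s_1)$, $\delta(s_1)$ and $\nu(0)$ is at least $L^2/9$. Also
$$1-V(s_1)=L+J(s_1)+s_1\lambda(s_1)\ge s_1\ell(s_1).$$
Inequality (9) now yields
$$3\ge s_1\,\ell(s_1)^{1/2}\delta(s_1)^{1/6}\ge\frac1r\Big(\frac L3\Big)^{7/3}.$$
Thus $L\le3(3r)^{3/7}<5r^{3/7}$. Finally $\nu(0)\asymp L^2$, so (5) gives $u\asymp r^{1/7}$. ∎

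### 3.5 The limiting distribution of couples

We prove Theorem 3. By Theorem 2(a), $D\asymp r^{-2/3}$. Write $c(s)=\lambda(s)/r$. Since $\lambda(0)\ge G(0)\ge\sqrt{r/2}$, we have $c(0)\to\infty$. All estimates below are uniform over $s\in[0,D]$ with $c(s)\le C$, for any fixed $C$.

*Step 1: partners are equally loyal.* By (8) and (13), $0\le z=O(\sqrt r)$. Substituting $1-V=z+2s\ell$ in (13) gives $2s\sqrt\ell=L/\sqrt r-O(1)$. Thus
$$s=(1+o(1))\,D\,(1+c(s))^{-1/2}. \tag{16}$$
For a pair with $S\ge S'$, put $\Delta=\lambda(S')-\lambda(S)\ge0$. By (1),
$$z(S)=x+S\Delta,\qquad z(S')=y-S'\Delta,\qquad\text{so}\quad x+y\le z(S)+z(S'). \tag{17}$$
If either partner has $c\le C$, then $\Delta\le z(S)/S=O(r^{7/6})$. Hence $c(S')-c(S)=o(1)$.

By (2) and (4), $-\log G(s)=(1+o(1))\int_s^\infty|d\ell|/(2\ell)$. Inserting the result in (2), we find
$$G=(1+o(1))(1+c)^{-1/2},\qquad \Pr(S\in ds)=(1+o(1))\,r\,(1+c)^{1/2}\,|dc|. \tag{18}$$
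For fixed $\kappa>0$, let $E_\kappa$ be the set of points $(x,y)/\sqrt r$ with $c(S)\le\kappa$. By (18), its area tends to
$$\Omega(\kappa)=\tfrac23\big((1+\kappa)^{3/2}-1\big).$$
It remains to find its shape.

*Step 2: constructing subsolutions.* Fix $0\le c_1<c_2$. Let $B$ be the interval of $s\le D$ with $c_1\le c(s)\le c_2$, and let $\bar z$ be the average of $z$ over $B$ with respect to $dV$. We claim that
$$2\bar z\le\sqrt r\,\big(\sqrt{2\Omega(c_2)}+o(1)\big). \tag{19}$$

Use the coordinate $\alpha=F+2V$, which is strictly increasing because
$$d\alpha=2\ell\,ds+dV=2\,dV-dz.$$
By (16), $\int_BdV\asymp r^{1/3}$. On the other hand $\int_Bdz=O(\sqrt r)$ and $\int_Bz\,dz=O(r)$. So the average of $z$ with respect to $d\alpha$ is $\bar z+o(\sqrt r)$.

Fix $\varepsilon>0$, and take any $x\le y$ with $x+y\le2\bar z-\varepsilon\sqrt r$. Consider the pairs $s,s'\in B$ with $\alpha(s)-\alpha(s')=y-x$. Since $y-x=O(\sqrt r)$, the $d\alpha$-average of $z(s)+z(s')$ over these pairs is $2\bar z+o(\sqrt r)$. For small $r$, one of them therefore satisfies
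$$z(s)+z(s')\ge x+y+\varepsilon\sqrt r/2.$$
Direct substitution gives the identity
$$(2r+\lambda(s'))s+I(s)=1+\frac{\alpha(s)-\alpha(s')-z(s)-z(s')}2+\int_{s'}^s\big(\lambda(s')-\lambda(t)\big)dt.$$
From the formula for $d\alpha$, we have $s-s'\le(y-x)/(2r)$ and $\lambda(s')-\lambda(s)\le(y-x)/s'$. So the last integral is $O(1/D)=o(\sqrt r)$, and the left side is at most $1-x$. Exchanging $s$ and $s'$ gives the bound $1-y$ in the same way.

Thus $(s,s')$ is a subsolution, and by Lemma 1 both partners have $c\le c_2$. It follows that $E_{c_2}$ contains the triangle $\xi+\eta\le2\bar z/\sqrt r-\varepsilon$. Comparing areas and letting $\varepsilon\to0$ proves (19).

*Step 3: $E_\kappa$ is asymptotically a triangle.* By (16) and (18), the law of $S$ on $B$ is proportional to $dV$, up to a factor $1+c_2-c_1+o(1)$. Since $z\ge0$, (19) gives
$$r^{-3/2}\,\mathbb E[2z(S);S\in B]\le(1+c_2-c_1)\sqrt{2\Omega(c_2)}\,\big(\Omega(c_2)-\Omega(c_1)\big)+o(1).$$
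By (17), symmetry and Step 1, for fixed $\varepsilon>0$ and small $r$,
$$\mathbb E[x+y;\,c(S)\le\kappa]\le\mathbb E[2z(S);\,c(S)\le\kappa+\varepsilon].$$
Sum the first bound over a partition of $[0,\kappa+\varepsilon]$. Let $r\to0$, and then let the mesh and $\varepsilon$ tend to zero. With $t=\sqrt{2\Omega(\kappa)}$, we obtain
$$\limsup_{r\to0}\iint_{E_\kappa}(\xi+\eta)\le\int_0^\kappa\sqrt{2\Omega}\,d\Omega=t^3/3.$$
The triangle $K=\{\xi,\eta>0:\xi+\eta\le t\}$ has area $\Omega(\kappa)$, and $\iint_K(\xi+\eta)=t^3/3$. Therefore
$$\iint_{E_\kappa\triangle K}|\xi+\eta-t|=\iint_{E_\kappa}(\xi+\eta-t)-\iint_K(\xi+\eta-t)\longrightarrow0.$$

By Lemma 1(i), $E_\kappa$ is closed under decreasing either coordinate. So it eventually contains each point with $\xi+\eta<t$ and omits each point with $\xi+\eta>t$. Since $\kappa$ is arbitrary,
$$1+c(S)\longrightarrow\big(1+\tfrac34(\xi+\eta)^2\big)^{2/3}.$$
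Equation (16) now gives the first assertion of Theorem 3.

The population density of $(x,y)/\sqrt r$ is $rG(S)G(S')/(\ell(S)+\ell(S'))$. By (18) it converges pointwise to the stated density, whose total mass is $\frac12\int_0^\infty t(1+\frac34t^2)^{-4/3}dt=1$. Scheffé's lemma completes the proof. ∎

### 3.6 Myopic agents and the planner

*Proof of Theorem 4(a).* Existence was shown in Section 3.1. Label each positive affinity by its upper quantile $x\in(0,1)$ among positive affinities. After replacing $r$ by $r/q(0)$, we may take $(x,y)$ uniform on the unit square.

Let $g(x)$ be the value of $G$ at quantile $x$, so that $g(0)=1$ and $g(1)=G(0)$. Put $m=\int_0^1g$ and $\rho=g/m$. An agent at $x$ leaves at rate $mx$. Lemma 2 gives $2(r+m)g(1)\ge2r+m^2$, so $\rho\ge1/2$ everywhere. By (4),
$$\log\frac{g(x)}{g(1)}\le\int_0^1\rho(y)\log\frac{1+y}{x+y}\,dy\le\log2+\int_0^1\big(\rho(y)-\tfrac12\big)\log\frac{1+y}{x+y}\,dy.$$
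The function $\rho-\frac12$ has mass $\frac12$, and the last logarithm is at most $\log(1/x)$. Since $\rho(1)\le1$, it follows that $\rho(x)\le2x^{-1/2}$.

Now set $x=0$, and move the mass of $\rho-\frac12$ as far left as this bound allows. We get
$$\log\frac1{g(1)}\le\log2+\int_0^{1/64}2y^{-1/2}\log(1+1/y)\,dy<3.8<\log50.$$

In the Uniform model, $1/50\le g\le1$ gives $\nu(0)\asymp\varepsilon^2$, and hence $u\asymp r/(r+\varepsilon^2)$. The average shortfall has order $1$ among the unmarried and order $\varepsilon$ among the married. So $L\asymp u+(1-u)\varepsilon\asymp u+\varepsilon$. ∎

*Proof of Theorem 4(b).* The lower bound follows from (10). For the upper bound, take $k=\lceil\sqrt{\log(1/r)}\rceil$ and $R=r^{-1/(2k)}$. Set $\varepsilon_{-1}=0$ and $\varepsilon_i=R^i\sqrt r$ for $0\le i\le k$. A couple has class $i$ if $\varepsilon_{i-1}<\max(x,y)\le\varepsilon_i$, and singles have class $k+1$. The planner forms a couple exactly when both agents move to a lower class. Nobody marries.

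Class $i$ has area $A_i=\varepsilon_i^2-\varepsilon_{i-1}^2\ge\varepsilon_i^2/2$ for small $r$. Let $g_i$ be the mass of agents in classes above $i$, with $g_{-1}=1$. The flow into class $i$ is $f_i=A_ig_i^2$, and the balance equations
$$f_i=2\Big(r+\sum_{j<i}A_jg_j\Big)(g_{i-1}-g_i)$$
determine $g_i\in(0,g_{i-1})$ recursively. They imply $f_i\le2(r+\sum_{j<i}f_j)$. Hence $f_i\le2\cdot3^ir$ and $g_i\varepsilon_i\le2\cdot3^{i/2}\sqrt r$. Thus
$$L\le\varepsilon_0+\sum_{i=0}^{k-1}g_i\varepsilon_{i+1}=O\big(3^{k/2}R\sqrt r\big).\qquad∎$$

*Proof of Theorem 4(c).* Let $\tau=\sqrt{\log(1/r)}$. For fixed $\varepsilon>0$, the Gaussian tail estimate gives $q(\mu+\tau-\varepsilon)/r=e^{2\varepsilon\tau-O(\log\tau)}$. By Theorem 1, every equilibrium has $W\ge\mu+\tau-\varepsilon-o(1)$. Conversely, $\Pr(a+b>2v)\le e^{-(v-\mu)^2}$ for $v\ge\mu$, so (10) gives $W\le\mu+\tau+O(1/\tau)$ under any rule.

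For myopic agents, part (a) gives $m\ge1/50$. So the density of dating agents at quantile $x$ is at most $\int_0^1dy/(m(x+y))\le50\log(1+1/x)$, and the Gaussian quantile function is integrable against this bound. If $\Lambda<\infty$, the affinity of a married agent has density at most $50$ times that of $a$ conditioned on $a>\Lambda$. Neither bound depends on $r$. ∎

## 4 Conclusions

In the Uniform model with small frictions, the benefit of marriage observed in [1] persists when agents are forward-looking. Foresight alone makes the loss vanish, and leads agents to weigh a partner's affinity as heavily as their own. It does not stop them from breaking up a couple for a small improvement, and Lemma 2 measures the cost of those breakups. Marriage lowers the loss from order $r^{1/3}$ to order $r^{3/7}$.

Several questions remain open. We do not know whether equilibria are unique, or whether $L/r^{1/3}$ and $L/r^{3/7}$ converge in the respective societies. In the Gaussian model, we have not determined the sign of the $o(1)$ effect of marriage. The planner's rule uses many grades of attachment, which suggests asking whether a ladder of voluntary commitments can attain the exponent $1/2$. Finally, if affinities were private, each agent would want to appear devoted, and it is unclear how much of the ranking by the sum would survive.

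## References

[1] D. B. Costa. Benefits of marriage as a search strategy. arXiv:2108.04885, 2021.

[2] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.

[3] A. E. Roth and J. H. Vande Vate. Random paths to stability in two-sided matching. *Econometrica*, 58:1475–1480, 1990.

[4] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40:92–106, 2011.

[5] K. Rudov. Fragile stable matchings. arXiv:2403.12183, 2024.

[6] H. Adachi. A search model of two-sided matching under nontransferable utility. *Journal of Economic Theory*, 113:182–198, 2003.

[7] S. Lauermann and G. Nöldeke. Stable marriages and search frictions. *Journal of Economic Theory*, 151:163–195, 2014.

[8] P. A. Diamond and E. Maskin. An equilibrium analysis of search and breach of contract, I: Steady states. *Bell Journal of Economics*, 10:282–316, 1979.

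[9] D. T. Mortensen. Matching: Finding a partner for life or otherwise. *American Journal of Sociology*, 94:S215–S240, 1988.

[10] K. Burdett, R. Imai and R. Wright. Unstable relationships. *Frontiers of Macroeconomics*, 1(1), 2004.

[11] N. Kiyotaki and R. Lagos. A model of job and worker flows. *Journal of Political Economy*, 115:770–819, 2007.

[12] C. Bartolucci and I. Monzón. Frictions lead to sorting: a partnership model with on-the-match search. Collegio Carlo Alberto working paper 385, 2014.

[13] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5:285–309, 1955.

[14] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.
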